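# On the Sample Cost of Determinism in Weak Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples are needed to beat random guessing when the hypothesis must be deterministic. Goldman, Kearns and Schapire proved a lower bound of $\Omega(\sqrt d)$ for classes of Vapnik-Chervonenkis dimension $d$, and an upper bound of $O(d^{2/3})$ for distributions on $d$ points. We give matching bounds for every concept class, with no restriction on the distribution. Let $R(\gamma)$ be the number of examples needed to obtain advantage $\gamma$ with a randomized hypothesis. Then deterministic weak learning has sample complexity $\inf_\gamma\{R(\gamma)+1/\gamma\}$, up to constant factors and a change in the confidence parameter. We next show that a high-confidence learner using $m$ examples to obtain advantage $\gamma$ can be made deterministic with $O(m+\sqrt{m/\gamma})$ examples. This is optimal; the earlier conversion cost more than $1/\gamma^2$ examples. Finally, we treat three families of classes. Unions of $d$ intervals have deterministic weak sample complexity $\Theta(d^{2/3})$. Halfspaces with margin $1/\sqrt d$, in any dimension, need only $O(\sqrt{d\log d})$ examples. Parity functions on suitable domains realize every rate between $\sqrt d$ and $d$, although $O(1)$ examples suffice for them with randomized hypotheses.

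## 1 Introduction

This paper concerns the amount of data needed to predict slightly better than a fair coin. The target concept comes from a known class, the examples come from an arbitrary unknown distribution, and the hypothesis must have accuracy above $1/2$ with high probability. Goldman, Kearns and Schapire [9] discovered that the answer depends on whether the hypothesis may flip coins. On a domain of $d$ points, a randomized hypothesis can memorize one example and guess elsewhere. For deterministic hypotheses they showed that $\Omega(\sqrt d)$ examples are necessary and $O(d^{2/3})$ are sufficient.

We have three reasons for returning to their theorem. First, its upper bound applies only to distributions supported on $d$ points. For most classes of dimension $d$ the domain is far larger, and the theorem leaves the sample complexity anywhere between $\sqrt d$ and $d$. One would like to know what decides the answer.

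A second reason is the cost of removing randomness. The conversion in [9] tests candidate hypotheses on fresh data, and detecting an advantage of $\gamma$ takes about $1/\gamma^2$ examples. A learner, however, is not required to verify that it has succeeded.

A third reason is that, to our knowledge, the distribution-free weak sample complexity has not been determined even for such standard classes as unions of intervals and large-margin halfspaces.

Our results are as follows; in this summary the confidence is fixed. We first show that a deterministic weak learner using $m$ examples *automatically* has advantage $\Omega(1/m)$. Conversely, a randomized hypothesis with advantage $\gamma$ can be made deterministic with $O(1/\gamma)$ examples and no testing. Hence, for every class, deterministic weak learning becomes possible at the sample size $m$ at which randomized hypotheses reach advantage about $1/m$ (Theorem 5 and Corollary 6).

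We then show how to reach that point from a much smaller advantage. Suppose that a learner obtains advantage $\gamma$ from $m$ examples and is very unlikely to do worse than guessing. Then $O(m+\sqrt{m/\gamma})$ examples suffice with deterministic hypotheses (Theorem 7), and no conversion does better in general. The special case $m=1$, $\gamma=1/(2d)$ replaces the $O(d^{2/3})$ bound of [9] by $O(\sqrt d)$. The theorem itself assumes nothing about the class or the support.

The remaining sections apply these tools to specific classes.

- For unions of $d$ intervals the answer is $\Theta(d^{2/3})$, and we also determine the dependence on advantage and confidence (Theorem 9). Thus the $\sqrt d$ lower bound is not tight for a very simple class.
- For halfspaces with margin $1/\sqrt d$, the $\sqrt d$ bound is tight up to a factor $\sqrt{\log d}$, over all distributions (Theorem 12).
- There are classes of parity functions of dimension $d$ that need $O(1)$ examples with randomized hypotheses and $\Theta(d)$ with deterministic ones (Theorem 13). No larger separation is possible.

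## 2 Definitions

The domain $X$ is finite, and our general bounds do not depend on its size. A *concept* is a function $c:X\to\{-1,+1,*\}$, where $*$ means "undefined". Ordinary concepts never take this value. We allow it, as in [1], in order to treat margins. A *target pair* $(c,D)$ for a class $C$ consists of a concept $c\in C$ and a distribution $D$ supported on points where $c$ is defined. A set is *shattered* if $C$ realizes all its $\pm1$ labelings, and $\mathrm{VCD}(C)$ is the largest size of a shattered set.

A learner, which may always use random bits, receives independent examples $(x,c(x))$ with $x\sim D$. A *deterministic hypothesis* is a function $h:X\to\{-1,+1\}$. We identify a *randomized hypothesis* with its mean prediction $h:X\to[-1,1]$. We measure advantage by
$$\operatorname{edge}(h)=\operatorname{edge}_D(h)=\mathrm E_{x\sim D}[c(x)h(x)],$$
so that $h$ has accuracy $(1+\operatorname{edge}(h))/2$.

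Let $R(\gamma,\delta)$ be the least $m\ge1$ with the following property: some learner using $m$ examples outputs, for every target pair and with probability at least $1-\delta$, a randomized hypothesis whose edge is positive and at least $\gamma$. Let $W(\gamma,\delta)$ be the same quantity for deterministic hypotheses, and let $W(\delta)=W(0,\delta)$. Lemma 2 will show that a positive edge already implies the inverse polynomial edge required in [9], with slightly lower confidence. Throughout, $0<\delta\le1/3$ and
$$L=\ln(1/\delta)\ge 1.$$

We use the following standard facts. For the first three see [15], where (c) is Theorem 7.7.1. For the last see [5].

**Lemma 1 (Tail Bounds)**

*(a) A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. A Poisson variable with mean $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.*

*(b) Let $Y$ be a sum of independent mean-zero variables of absolute value at most $b$, with $\operatorname{Var}Y\le v$. Then $\Pr[Y\ge t]\le\exp(-t^2/(2v+2bt/3))$ for $t>0$.*

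*(c) Let $Y$ be a sum of independent mean-zero symmetric matrices of norm at most $b$. Let $\mathrm EY^2\preceq V$ and $v=\|V\|$. Then for $t\ge\sqrt v+b/3$,*
$$\Pr[\lambda_{\max}(Y)\ge t]\le \frac{4\operatorname{tr}V}{v}\exp\left(-\frac{t^2}{2v+2bt/3}\right).$$

*(d) If $N$ is a Poisson process of rate $n$ on $[0,1]$ and $\phi$ is bounded and predictable, then $\mathrm E\exp\left(\int\phi\,dN-n\int(e^{\phi}-1)\,du\right)=1$.*

## 3 Previous Work

Blumer et al. [4] showed that $O(\mathrm{VCD}(C)+L)$ examples suffice for any fixed accuracy. Helmbold and Warmuth [10] showed that somewhat fewer than $2\,\mathrm{VCD}(C)$ examples give a small expected advantage.

The closest earlier work is that of Goldman, Kearns and Schapire [9]. Their Theorem 8 is the lower bound $\Omega(\sqrt{\mathrm{VCD}(C)})$. Their Theorem 6 converts a randomized hypothesis of edge $\gamma$ into a deterministic one using $O(\gamma^{-2}\log(1/\gamma\delta))$ further examples. Their Theorem 10 gives the bound $O(d^{2/3}L)$ for distributions on $d$ points.

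Fixing the coins of a hypothesis separately at each point is a known idea. It appears in [9] for the uniform distribution. Blanc [2] bounds its cost by $O(\sqrt{p_{\max}L})$, where $p_{\max}$ is the largest probability of a point. Larsen, Montasser and Zhivotovskiy [11] and Noarov and Roth [13] combine such rounding with information about sampled points, in multi-distribution learning and multicalibration respectively. Our Lemma 4 analyzes this kind of rounding by a calculation like those used for the missing mass [12].

We borrow several other ideas. Hiding a small amount of probability from the sample is the classical method for strong learning lower bounds [4, 6]. The algorithm of Section 6 filters examples as in Schapire's boosting [14], and it abandons points whose vote is decided, as in Freund's [8]. Ferreira Pinto and Harms [7] study property testing of alternating functions. Like them, we use Ramsey's theorem to reduce to algorithms that see only the order of the sample. The fact that a kernel rule has expected edge equal to a squared norm is standard; Bleakley and Ramdas [3] use it to beat chance on average from one example of each label. The difficulty in Section 8 is to obtain a positive edge with high probability.

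## 4 Simple Lower Bounds

A distribution-free learner must still succeed after a little extra weight is placed on any one point. It is unlikely to notice this weight, so it needs enough edge to absorb a mistake there. The next lemma makes this precise. We will use it for an upper bound as well as for our lower bounds.

**Lemma 2** *Suppose that a learner uses $m$ examples, and that its output $h$ satisfies $\Pr[\operatorname{edge}(h)<0]\le\eta$ for every target pair. Then the following hold for every target pair.*

*(a) If $h$ is always deterministic and $0<s\le1/3$, then $\Pr[\operatorname{edge}(h)<s]\le3e^{sm}\eta$.*

*(b) If $0<s\le1$, then $\Pr\big[\mathrm E_{x\sim D}|h(x)|\ge1/4\text{ and }\operatorname{edge}(h)<s/16\big]\le32e^{sm}\eta$.*

**Proof:** Fix $(c,D)$ and a point $x$ in the support of $D$. Let $D_x=(D+s\mathbf 1_x)/(1+s)$, where $\mathbf 1_x$ is the point mass at $x$. Then $(c,D_x)$ is a target pair, and
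$$(1+s)\operatorname{edge}_{D_x}(h)=\operatorname{edge}_D(h)+s\,c(x)h(x).$$
Every sequence of $m$ examples is at most $(1+s)^m\le e^{sm}$ times as likely under $D$ as under $D_x$. So when the learner is trained on $D$,
$$\Pr[\operatorname{edge}_D(h)+s\,c(x)h(x)<0]\le e^{sm}\eta. \tag{1}$$
By averaging, (1) also holds when $x$ is drawn from $D$ independently of $h$.

For (a), a deterministic $h$ with edge below $s\le1/3$ errs on a set of probability at least $1/3$. The event in (1) occurs whenever $x$ lies in this set.

For (b), let $h$ satisfy the two stated conditions. The negative part of $c(x)h(x)$ has mean
$$\tfrac12\big(\mathrm E|h|-\operatorname{edge}(h)\big)\ge 3/32.$$
It is bounded by $1$, so $c(x)h(x)\le-1/16$ with probability at least $1/32$. The event in (1) occurs for every such $x$. ■

As a first consequence we recover the lower bound of [9], together with its dependence on $\delta$.

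**Corollary 3** *Let $d=\mathrm{VCD}(C)\ge2$ and $\delta\le1/15$. Suppose that a learner uses $m$ examples and outputs deterministic hypotheses, and that for every target pair its edge is positive with probability at least $1-\delta$. Then:*

*(a) $m\ge L$;*

*(b) for every target pair, $\operatorname{edge}(h)\ge L/(3m)$ with probability greater than $1/2$;*

*(c) $m\ge\sqrt{dL/3}$.*

**Proof:** For (a), let $D$ be uniform on two shattered points, and fix the label of the first. With probability $2^{-m}$ the second is not seen. For one of its two labels, the learner then misclassifies it with probability at least $1/2$, and in that case the edge is not positive. So $\delta\ge2^{-m-1}$, and $m\ge L/\ln2-1\ge L$.

For (b), apply Lemma 2(a) with $s=L/(3m)\le1/3$. The resulting bound is $3\delta^{2/3}<1/2$.

For (c), let $D$ be uniform on $d$ shattered points, and label them at random. The sampled points contribute at most $m/d$ to the edge. Given the sample and $h$, the contribution of the other points is symmetric about zero. So for some target the edge is at most $m/d$ with probability at least $1/2$. By (b), $m/d\ge L/(3m)$. ■

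## 5 A Characterization for Every Concept Class

Lemma 2 shows that an edge of order $1/m$ is necessary for deterministic weak learning. In this section we show that it is also sufficient.

Given a randomized hypothesis $h$, we *round it with $n$ examples* as follows. Draw $n$ fresh examples, and let $g(x)=c(x)$ at each point drawn. At every other point, choose $g(x)\in\{-1,+1\}$ independently with mean $h(x)$. The choices are made once, so $g$ is a deterministic hypothesis.

**Lemma 4** *For every target pair, every $h$ and every $t>0$,*
$$\Pr[\operatorname{edge}(g)\le\operatorname{edge}(h)-t]\le e^{-nt/2}.$$

**Proof:** Write $\operatorname{err}=(1-\operatorname{edge})/2$. For $x$ in the support of $D$, let $p_x=D(x)$ and $b_x=(1-c(x)h(x))/2$. Then
$$\operatorname{err}(h)=\sum_xp_xb_x,\qquad \operatorname{err}(g)=\sum_xp_xI_xE_x.$$
Here $I_x$ indicates that $x$ was not drawn, and the $E_x$ are independent Bernoulli variables with means $b_x$. For any set $J$ of points,
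$$\mathrm E\prod_{x\in J}I_x=(1-D(J))^n\le\prod_{x\in J}e^{-np_x}.$$
Let $a_x=b_x(e^{np_x}-1)\ge0$. Averaging over the $E_x$ and expanding the product, we get
$$\mathrm E\,e^{n\operatorname{err}(g)}=\mathrm E\prod_x(1+I_xa_x)\le\prod_x\big(1+b_x(1-e^{-np_x})\big)\le e^{n\operatorname{err}(h)}.$$
Markov's inequality completes the proof. ■

We can now state the characterization. For $0\le\gamma\le1$, define
$$T(\gamma,\delta)=\inf\left\{R(\beta,\delta)+\frac{L}{\beta}\;:\;0<\beta\le1,\ \beta\ge\gamma\right\}.$$

**Theorem 5** *For every class $C$ with $\mathrm{VCD}(C)\ge2$,*
$$\tfrac15\,W(\gamma/2,\,2\delta)\;\le\;T(\gamma,\delta)\;\le\;3\,W(\gamma,\,\delta^2/3).$$

**Proof:** For the first inequality, use $R(\beta,\delta)$ examples to obtain edge $\beta$, and then round with $\lceil4L/\beta\rceil\le5L/\beta$ examples. By Lemma 4, the result has edge greater than $\beta/2$ with probability at least $1-2\delta$.

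For the second, take a learner with deterministic hypotheses that uses $m=W(\gamma,\delta^2/3)$ examples. Corollary 3(a) gives $m\ge2L$. Let $s=\min\{1/3,L/m\}$. By Lemma 2(a), the edge is below $s$ with probability at most $3e^L\delta^2/3=\delta$. Hence $\beta=\max\{\gamma,s\}$ satisfies $R(\beta,\delta)\le m$. Also $L/\beta\le\max\{3L,m\}\le2m$. ■

The confidence differs on the two sides of Theorem 5. This difference disappears if we count examples per unit of $\ln(1/\delta)$. Let
$$W^*=\sup_{\delta\le1/3}\frac{W(\delta)}{\ln(1/\delta)},\qquad R^*(\beta)=\sup_{\delta\le1/3}\frac{R(\beta,\delta)}{\ln(1/\delta)}.$$

**Corollary 6** *For every class $C$ with $\mathrm{VCD}(C)\ge2$,*
$$\frac{W^*}{10}\;\le\;\inf_{0<\beta\le1}\left\{R^*(\beta)+\frac1\beta\right\}\;\le\;6W^*.$$

**Proof:** The first inequality follows from $W(\delta)\le5T(0,\delta/2)$ and $\ln(2/\delta)\le2L$.

For the second, note that $W^*$ is finite by [4] and at least $1$ by Corollary 3(a). Put $\beta=1/(3W^*)$. For each $\delta$ there is a learner with deterministic hypotheses that uses at most $3W^*L$ examples and fails with probability at most $\delta^3$. By Lemma 2(a), its edge is below $\beta$ with probability at most $3\delta^2\le\delta$. Thus $R^*(\beta)\le3W^*$. ■

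For fixed $\delta$, rounding does not require a table of $|X|$ coins, because pairwise independent coins suffice. To see this, use the notation of Lemma 4, and let $u_x=(1-p_x)^n$ and $G=\sum_xp_xb_x(1-u_x)$. Then $\mathrm E\operatorname{err}(g)=\operatorname{err}(h)-G$. The variables $I_xE_x$ have nonpositive covariances, and $np_xu_x\le1-u_x$. So $\operatorname{err}(g)$ has variance at most $G/n$. By Chebyshev's inequality, the probability in Lemma 4 is at most
$$\frac{G/n}{(G+t/2)^2}\le\frac1{2nt}.$$
Thus, when the values $h(x)$ are efficiently computable, $g$ can be represented by $h$, the sample and a pairwise independent hash function.

## 6 Removing Randomness at Square-Root Cost

Rounding a hypothesis of edge $\gamma$ costs about $1/\gamma$ examples, so it pays to increase the edge first. The usual analysis of a majority vote of $k$ hypotheses gains a factor of only $\sqrt k$. We gain a factor of $k$ by adding the hypotheses without normalizing them, and freezing a point when its sum becomes large. This can stall only if many points are frozen. In that case Lemma 2, applied to the whole procedure, shows that the edge is already large enough to round.

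**Theorem 7** *Let $C$ be any class, let $m\ge1$ and $0<\gamma\le1$, and put $k=\lceil32L+\sqrt{L/(m\gamma)}\,\rceil$. Suppose that a learner $A$ uses $m$ examples, and that for every target pair its randomized hypothesis $h$ satisfies*
$$\Pr[\operatorname{edge}(h)\ge\gamma]\ge\frac12,\qquad\Pr[\operatorname{edge}(h)<0]\le\eta:=\frac{\delta^2}{33k}.$$
*Then there is a learner that calls $A$ at most $k$ times, uses*
$$130\,km=O\left(mL+\sqrt{mL/\gamma}\right)$$
*examples, and with probability at least $1-3\delta$ outputs a deterministic hypothesis of edge at least $L/(64km)$.*

Since $k\le34L/\sqrt\gamma$ and $L\le1/\delta$, one may always take $m=R(\gamma,\delta^3\sqrt\gamma/1200)$.

**Proof:** We first define a learner $B$ that uses $2km$ examples. It maintains a function $H$, initially zero, and the *active set*
$$U=\{x:|H(x)|\le1/2\}.$$
In each of $k$ rounds it draws $2m$ fresh examples. If fewer than $m$ of them lie in $U$, it does nothing. Otherwise it runs $A$ on the first $m$ that do, obtains a hypothesis $h$, and adds $h(x)/2$ to $H(x)$ for every $x\in U$. The values of $H$ stay in $[-1,1]$, and $B$ outputs the final $H$.

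Condition on the earlier rounds and on which of the new examples lie in $U$. If $A$ is run, its input is an independent sample from the conditional distribution $D|U$, and $(c,D|U)$ is a target pair. The round changes the edge of $H$ by
$$\tfrac12\,D(U)\operatorname{edge}_{D|U}(h). \tag{2}$$
Hence, except with probability $k\eta$, no round decreases the edge. In particular, $B$ satisfies the assumption of Lemma 2, with $k\eta$ in place of $\eta$.

Call a round *good* if $D(U)<1/2$ at its start, or if it increases the edge by at least $\gamma/4$. When $D(U)\ge1/2$, the learner $A$ is run with probability at least $1/2$, and it then attains edge $\gamma$ with probability at least $1/2$. So by (2), each round is good with conditional probability at least $1/4$. The number of good rounds therefore dominates a binomial variable with mean $k/4$. By Lemma 1(a), it is at least $k/8$ except with probability $e^{-k/32}\le\delta$.

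Let $\beta=L/(32km)$. We distinguish two cases according to the final active set.

Suppose that $D(U)\ge1/2$ at the end. The active set only shrinks, so the same held in every round. Outside the two exceptional events above,
$$\operatorname{edge}(H)\ge k\gamma/32\ge\beta,$$
where the last step uses $k^2\ge L/(m\gamma)$.

Suppose instead that $D(U)<1/2$ at the end. Then $\mathrm E|H|\ge1/4$. Apply Lemma 2(b) to $B$ with $s=L/(2km)$, so that $s/16=\beta$. The probability that this case occurs together with $\operatorname{edge}(H)<\beta$ is at most $32k\eta/\delta$.

In all, $\operatorname{edge}(H)<\beta$ with probability at most $k\eta+\delta+32k\eta/\delta\le2\delta$. We finish by rounding $H$ with $4L/\beta=128km$ examples. By Lemma 4, this loses less than $\beta/2$ except with probability $\delta$. ■

We next show that the square-root term cannot be improved in any of its three parameters.

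**Theorem 8** *For every $m\ge1$ and $0<\gamma\le1/32$, there is a class with a learner that satisfies the assumptions of Theorem 7 and never has negative edge, such that $W(\delta)=\Omega(\sqrt{mL/\gamma})$ for all $\delta\le1/15$.*

**Proof:** Take all concepts on $d=\lfloor m/(16\gamma)\rfloor$ points. As in [9], let the learner memorize its sample and predict $0$ elsewhere. Its edge is the total probability of the points seen.

Call a draw successful if this total has already reached $\gamma$, or if the draw is a new point of probability at least $1/(8d)$. Each draw fails with conditional probability at most $\gamma+1/8\le1/4$. By Markov's inequality, with probability at least $1/2$ there are at least $m/2$ successes. The edge is then at least $\min\{\gamma,m/(16d)\}=\gamma$. The lower bound on $W(\delta)$ is Corollary 3(c). ■

A term linear in $m$ is also needed. Parity functions of $n$ variables can be learned to constant edge from $O(n)$ examples, with exponentially small failure probability, and weakly learning them requires $\Omega(n)$ examples [9, Theorem 16].

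## 7 Unions of Intervals Have Weak Sample Complexity $\Theta(d^{2/3})$

Let $X$ be linearly ordered, and let $I_d$ be the class of functions $X\to\{-1,+1\}$ with at most $d-1$ sign changes. It has dimension $d$ when $|X|\ge d$. The class of unions of $k$ intervals lies between $I_{2k}$ and $I_{2k+1}$.

We will see that $m$ examples yield an edge of about $(m/d)^2$ for this class. Equating this with $1/m$, as Theorem 5 directs, gives $m=d^{2/3}$.

**Theorem 9** *Let $d\ge2$, $0\le\gamma\le1/2$ and $\delta\le1/15$. For the class $I_d$,*
$$W(\gamma,\delta)=\Theta\left(d\sqrt\gamma+d^{2/3}L^{1/3}+L\right).$$
*The upper bound holds for every $X$. The lower bound holds whenever $|X|$ is sufficiently large in terms of $d$.*

**Proof:** For the upper bound, draw a Poisson number of examples with mean $n$, and predict the label of the nearest example on the left. Predict $0$ if there is none. To break ties, give every example and the test point an independent uniform tag $r\in[0,1]$, and order the pairs $(x,r)$ lexicographically. This defines a randomized hypothesis $h$.

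**Lemma 10** *Let $\beta=\frac1{144}\left(\frac n{n+d}\right)^2$. Then $\Pr[\operatorname{edge}(h)<\beta]\le e^{-n\beta/8}$.*

**Proof:** The map $(x,r)\mapsto D(\{x':x'<x\})+rD(x)$ preserves order and carries the tagged distribution to the uniform distribution on $[0,1]$. We may therefore regard $c$ as a function on $[0,1]$ with at most $d$ constant pieces, and the sample as a Poisson process $N$ of rate $n$. Let $H(u)$ be the label of the last example at or before $u$, or $0$ if there is none. Then $\operatorname{edge}(h)=\int_0^1Hc$.

Define
$$f(u)=\int_u^1e^{-n(v-u)}c(v)\,dv,\qquad g(u)=f(u)\big(c(u)-H(u^-)\big).$$
Then $|f|\le1/n$, $f(1)=0$, and $c=nf-f'$ almost everywhere. The process $g$ is predictable and $|g|\le2|f|$. Since $H(0)=0$ and $dH=(c(u)-H(u^-))\,dN$, integration by parts gives
$$\operatorname{edge}(h)=n\int Hf+\int f\,dH=\mu+Z,$$
where
$$\mu=n\int fc,\qquad Z=\int g\,(dN-n\,du).$$
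Substituting $c=nf-f'$ once more,
$$\mu=n^2\int f^2+\tfrac n2f(0)^2\ge n^2\int f^2. \tag{3}$$

Apply Lemma 1(d) with $\phi=-ng/8$. We have $|\phi|\le1/4$, and so $e^\phi-1-\phi\le\phi^2\le n^2f^2/16$. With (3), this yields
$$\mathrm E\,e^{-nZ/8}\le\exp\left(\frac{n^3}{16}\int f^2\right)\le e^{n\mu/16}.$$
By Markov's inequality, $\Pr[\operatorname{edge}(h)\le\mu/4]\le e^{-n\mu/32}$.

It remains to show that $\mu\ge4\beta$. Divide $[0,1]$ into at most $n+d$ intervals, each of length at most $1/n$, on each of which $c$ is constant. Let $J$ be one of them, of length $\ell$, and let $\psi(u)$ be the distance from $u$ to the nearer end of $J$. Then $|n\psi+\psi'|\le3/2$ on $J$, so
$$\frac{\ell^2}4=\left|\int_J\psi c\right|=\left|\int_Jf\,(n\psi+\psi')\right|\le\frac32\left(\ell\int_Jf^2\right)^{1/2}.$$
Thus $\int_Jf^2\ge\ell^3/36$. The lengths sum to $1$, so their cubes sum to at least $(n+d)^{-2}$. Now (3) gives $\mu\ge4\beta$. ■

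Suppose that $\gamma\le1/1152$. Take $n=\lceil K(d\sqrt\gamma+d^{2/3}L^{1/3}+L)\rceil$ for a large absolute constant $K$. Since $\beta\ge\min\{1,n^2/d^2\}/576$, we have $\beta\ge2\gamma$ and $n\beta\ge16L$. Run the rule above, giving up if it asks for more than $2n$ examples, and round its output with $n$ more. By Lemmas 1(a), 4 and 10, the final edge exceeds $\beta/2$ except with probability
$$e^{-n/3}+e^{-n\beta/8}+e^{-n\beta/4}\le3\delta^2\le\delta.$$
For $1/1152<\gamma\le1/2$, the bound $O(d+L)$ of [4] suffices. This proves the upper bound.

For the lower bound we show that no learner does much better than this rule.

**Lemma 11** *If $|X|$ is sufficiently large in terms of $d$, then for every learner using $1\le m\le d$ examples there is a target pair with*
$$\mathrm E[\operatorname{edge}(h)^2]\le\frac{20m}{d^2}+\frac{2m^4}{d^4}.$$

**Proof:** Let $\epsilon=1/(2d^2)$, and let $M\ge2d^2(d+2)^2$ be a multiple of $d$. We color the subsets of $X$ of size $m+2$. Consider every way of assigning the elements of such a subset to the roles $x_1,\dots,x_m,x,x'$, and every labeling of $x_1,\dots,x_m$. For each, record $\mathrm E[h(x)h(x')]$ when the learner is given that labeled sample, rounded toward zero to a multiple of $\epsilon$. The color is this list, indexed by the ranks of the roles and by the labels. By Ramsey's theorem, there are points $y_1<\dots<y_M$ all of whose subsets of size $m+2$ have the same color.

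Let $D$ be uniform on these points. We generate a draw as $y_{\lceil Mu\rceil}$, with $u$ uniform in $(0,1]$, and give it the label $c(u)=(-1)^{\lceil du\rceil}$. This labeling extends to a concept in $I_d$. It divides $(0,1]$ into $d$ equal *blocks*.

Let $t_1<\dots<t_m$ be the sorted values of $u$ in the sample, and put $t_0=0$ and $t_{m+1}=1$. Let $\tau$ record the relative order and the labels of the examples. For independent test points $x$ and $x'$,
$$\mathrm E[\operatorname{edge}(h)^2]=\mathrm E[c(x)c(x')h(x)h(x')].$$
Suppose that the examples and the test points are all distinct. Then the conditional mean of $h(x)h(x')$ is within $\epsilon$ of a number $Q_\tau(i,j)\in[-1,1]$, where $(t_i,t_{i+1})$ and $(t_j,t_{j+1})$ are the gaps containing the test points. (If $i=j$, the order of the test points is immaterial, by symmetry.) Distinctness fails with probability at most $(m+2)^2/(2M)$. Therefore
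$$\mathrm E[\operatorname{edge}(h)^2]\le\mathrm E\sum_{i,j=0}^mQ_\tau(i,j)\mu_i\mu_j+\frac1{d^2},\qquad\text{where }\mu_i=\int_{t_i}^{t_{i+1}}c. \tag{4}$$

The function $c$ has a continuous antiderivative $F$ that vanishes at the midpoint of every block. It satisfies $|F|\le1/(2d)$ and has mean zero on each block. Substituting $\mu_i=F(t_{i+1})-F(t_i)$ turns the sum in (4) into
$$\sum_{i,j=0}^{m+1}Q'_\tau(i,j)F(t_i)F(t_j),\qquad|Q'_\tau(i,j)|\le4. \tag{5}$$

Call an example *isolated* if no other example lies in its block. Condition on the block of every example and on the exact positions of those that are not isolated. This determines $\tau$. The isolated examples remain independent and uniform in their blocks. Hence a term of (5) with $i\ne j$ has conditional mean zero if $t_i$ or $t_j$ is an isolated example.

Let $Y$ be the number of pairs of examples that share a block. At most $2Y+2$ of the points $t_0,\dots,t_{m+1}$ are not isolated examples. So (5) has mean at most $(m+\mathrm E(2Y+2)^2)/d^2$.

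Put $a=m^2/d$. The variable $Y$ is a sum of pairwise independent indicators, so $\mathrm EY\le a/2$ and $\mathrm EY^2\le a^2/4+a/2$. Thus
$$\mathrm E(2Y+2)^2\le a^2+6a+4\le2a^2+18.$$
Together with (4), this gives the bound $(m+19+2a^2)/d^2$, which proves the lemma. ■

To complete the proof of Theorem 9, let $m=W(\gamma,\delta)$. Corollary 3(a) gives $m\ge L$. If $m>d$ we are done, since $d^{2/3}L^{1/3}\le\max\{d,L\}$.

Suppose that $m\le d$. By Corollary 3(b), the edge is at least $\max\{\gamma,L/(3m)\}$ with probability at least $1/2$. So Lemma 11 gives
$$\max\left\{\gamma^2,\frac{L^2}{9m^2}\right\}\le\frac{40m}{d^2}+\frac{4m^4}{d^4}.$$
The second term on the left forces $m^3\ge d^2L^2/720$ or $m^6\ge d^4L^2/72$. In either case $m^3\ge d^2L/720$. The right side is therefore $O(m^4/d^4)$, and the first term on the left gives $m=\Omega(d\sqrt\gamma)$. ■

## 8 Halfspaces with a Large Margin

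We now give a class for which about $\sqrt d$ examples suffice however large the support is. Let $X$ lie in the unit ball of a Euclidean space of any dimension. For a unit vector $w$, the *halfspace with margin $\rho$* takes the value $\operatorname{sign}\langle w,x\rangle$ where $|\langle w,x\rangle|\ge\rho$, and is undefined elsewhere.

Any $\lfloor\rho^{-2}\rfloor$ orthonormal vectors are shattered, so strong learning can require $\Omega(\rho^{-2})$ examples. Distributions on such a set form exactly the finite-support problem of [9].

**Theorem 12** *For every fixed $\delta$, halfspaces with margin $\rho\le1/2$ satisfy*
$$W(\delta)=O\left(\rho^{-1}\sqrt{\ln(1/\rho)}\right).$$
*If $X$ contains $\lfloor\rho^{-2}\rfloor$ orthonormal vectors and $\delta\le1/15$, then $W(\delta)=\Omega(\rho^{-1})$.*

**Proof:** The lower bound is Corollary 3(c). For the upper bound, let $K$ be a large constant depending on $\delta$. Let $n\ge3$ be the least integer with $n\rho\ge K^2\sqrt{20\ln n}$, and put $\lambda=20\ln n$ and $\theta=1/(8\lambda)$. The learner uses three samples of size $n$.

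1. From the first sample it forms $S=\sum_ix_ix_i^{\mathsf T}$ and $B=(I+S/\lambda)^{-1}$.
2. From the second it forms the vectors $z_j=c(x_j)x_j$. It lets $h(x)$ be $\theta\sum_jx^{\mathsf T}Bz_j$, clipped to $[-1,1]$.
3. It rounds $h$ with the third.

For the analysis, let $z=c(x)x$ with $x\sim D$, and put $\mu=\mathrm Ez$ and $\Sigma=\mathrm Ezz^{\mathsf T}$. Let $a=\langle w,\mu\rangle$. Since $\rho\le\langle w,z\rangle\le1$, we have $a\ge\rho$ and $w^{\mathsf T}\Sigma w\le a$.

We begin with the first sample. Let $P=n\Sigma+\lambda I$. The matrices $P^{-1/2}(\Sigma-x_ix_i^{\mathsf T})P^{-1/2}$ have mean zero and norm at most $1/\lambda$. Their expected squares sum to at most $\lambda^{-1}P^{-1/2}(n\Sigma)P^{-1/2}$, which has norm at most $1/\lambda$ and trace at most $n/\lambda^2$. Raise the largest eigenvalue of this matrix to $1/\lambda$, and call the result $V$. Lemma 1(c) with $t=1/2$ shows that $n\Sigma-S\preceq P/2$, except with probability
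$$4(n/\lambda+1)e^{-3\lambda/28}\le8/n.$$
On this event $n\Sigma\preceq2\lambda B^{-1}$, and so
$$nB\Sigma B\preceq2\lambda B. \tag{6}$$

By Markov's inequality, $w^{\mathsf T}Sw\le Kna$ except with probability $1/K$. On this event the Cauchy-Schwarz inequality gives
$$\mu^{\mathsf T}B\mu\ge\frac{a^2}{w^{\mathsf T}B^{-1}w}\ge\frac{a^2}{1+Kna/\lambda}\ge\frac12\min\left\{\rho^2,\frac{\lambda\rho}{Kn}\right\}.$$
Fix a first sample for which both events hold, and let $\beta=\theta n\,\mu^{\mathsf T}B\mu$. Then
$$n\beta\ge\frac1{16}\min\left\{\frac{n^2\rho^2}\lambda,\frac{n\rho}K\right\}\ge\frac K{16}. \tag{7}$$

We turn to the second sample. The value $c(x)h(x)$ is obtained by clipping $\alpha(z)+\xi(z)$, where
$$\alpha(z)=\theta n\,z^{\mathsf T}B\mu,\qquad\xi(z)=\theta\sum_jz^{\mathsf T}B(z_j-\mu).$$
Clipping lowers this sum by at most $(\alpha-\frac12)_++(\xi-\frac12)_+$, and $(\alpha-\frac12)_+\le\alpha^2/2$. We have $\mathrm E_z\alpha=\beta$, and (6) gives $\mathrm E_z\alpha^2\le2\lambda\theta\beta=\beta/4$. Hence
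$$\operatorname{edge}(h)\ge\tfrac78\beta+\mathrm E_z\xi-\mathrm E_z(\xi-\tfrac12)_+. \tag{8}$$

As a function of the second sample, $\mathrm E_z\xi$ has mean zero and variance at most $\theta^2n\,\mu^{\mathsf T}B\Sigma B\mu\le\beta/(4n)$. So it is below $-\beta/4$ with probability at most $4/(n\beta)$.

For fixed $z$, the summands of $\xi(z)$ have absolute value at most $2\theta$. By (6) and $B\preceq I$, their variances sum to at most $2\lambda\theta^2$. Lemma 1(b) gives $\Pr[\xi(z)\ge1/2]\le e^{-\lambda}\le n^{-2}$. Since $|\xi|\le n$, the quantity $\mathrm E_z(\xi-\frac12)_+$ has mean at most $1/n$. So it exceeds $\beta/8$ with probability at most $8/(n\beta)$.

By (8), $\operatorname{edge}(h)\ge\beta/2$ except with probability $12/(n\beta)$. By Lemma 4, rounding leaves an edge above $\beta/4$ except with probability $e^{-n\beta/8}$. In view of (7), all the failure probabilities sum to $O(1/K)$. This is at most $\delta$ for large $K$. ■

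## 9 Small Circuits with the Largest Possible Separation

For fixed small $\delta$, the complexity $W(\delta)$ of a class of dimension $d$ lies between $\Omega(\sqrt d)$ and $O(d)$. We now show that every rate in this range occurs, even among classes that randomized hypotheses learn from a constant number of examples.

**Theorem 13** *Fix $\delta\le1/15$. Let $d$ be sufficiently large, and let $d\le N\le d^2$. There is a set $X\subseteq\{0,1\}^d$ on which the class of parity functions has dimension $d$ and satisfies*
$$R\big(1/(4N),\delta\big)=O(1),\qquad W(\delta)=\Theta(\sqrt N).$$

**Proof:** Let $X$ consist of the $d$ unit vectors and vectors $a_1,\dots,a_N$ chosen below. The unit vectors are shattered and there are $2^d$ concepts, so the dimension is $d$.

Since $|X|\le2N$, a random example has weight at least $1/(4N)$ with probability at least $1/2$. Memorizing $\lceil\log_2(1/\delta)\rceil$ examples therefore gives the bound on $R$. Theorem 7, applied to the learner that memorizes one example, gives $W(\delta)=O(\sqrt N)$.

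For the lower bound, let $m=\lfloor\sqrt N/4\rfloor$. Let $D$ be the distribution of $a_i$ for a uniform index $i$, and let the target be a uniformly random parity function. Let $V$ be the span of the $m$ examples over the field of two elements. Given the labeled sample, $c(x)c(x')$ has mean zero unless $x+x'\in V$. So for any learner and independent $x,x'\sim D$,
$$\mathrm E[\operatorname{edge}(h)^2]\le\Pr[x+x'\in V]. \tag{9}$$

Choose the $a_i$ independently and uniformly. Suppose that the indices of $x$ and $x'$ differ and do not both occur in the sample. Then $x+x'$ is uniform and independent of $V$. Hence the right side of (9) has mean at most
$$\frac1N+\frac{m^2}{N^2}+2^{m-d}\le\frac2N$$
for large $d$. Fix vectors $a_i$ for which it is at most $2/N$. This choice does not depend on the learner.

If $W(\delta)\le m$, then Corollary 3(b) gives $\mathrm E[\operatorname{edge}(h)^2]\ge L^2/(18m^2)>2/N$, contradicting (9). ■

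## 10 Toward a Combinatorial Characterization

Theorem 5 expresses deterministic weak sample complexity through the learning curve for randomized hypotheses. It does not give a combinatorial dimension of the kind sought in [9]. Any such dimension for deterministic hypotheses must distinguish unions of intervals from large-margin halfspaces, and must take every value between $\sqrt d$ and $d$ on the classes of Section 9.

Three narrower questions remain. Theorem 7 assumes that a negative edge is unlikely compared with $1/k$, and we have not determined the best conversion when its probability is merely a small constant. Theorem 12 leaves a gap of $\sqrt{\ln(1/\rho)}$. Finally, Lemma 11 uses a very large domain, and it would be interesting to know how the complexity of $I_d$ rises from $\sqrt d$ to $d^{2/3}$ as the domain grows.
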